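\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\nP}{n_{\mathrm{P}}}
\newcommand{\nQ}{n_{\mathrm{Q}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Mini-max Rate for\\
Locally Private Classification with Public Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ma2024} identified the mini-max rate of non-parametric classification under local
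differential privacy with public data from a posterior drift model, and proposed a
classification tree to attain it. We give a short, elementary proof of both halves of this
result. The lower bound rests on the second moment of one likelihood ratio. The upper bound
rests on one exponential moment and on the fact that the leaves of the data-dependent tree
come from a short deterministic list. No covering number, regression error bound, or
external information inequality is used. The published statements need three amendments:
the weight of the public data must compensate for the privacy noise, the lower bound needs a
restriction on the margin exponent, and one boundary case loses a logarithm. We prove that
the statements are false without these amendments. The rate, the estimator, and the
confidence level are otherwise retained.
\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), every record is randomized by its owner before
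anyone else sees it \citep{duchi2018}. In non-parametric classification this protection
effectively doubles the dimension \citep{berrett2019}. A public sample can repay part of the
cost, even if it comes from a different distribution. \citet{ma2024} quantified the gain.
With $\nP$ private records, $\nQ$ public records, and a bounded privacy budget $\eps$, their
main result gives the mini-max excess risk, up to a logarithmic factor, as
\begin{equation}\label{eq:rate}
\Bigl(\nP\eps^2+\nQ^{\frac{2\alpha+2d}{2\gamma\alpha+d}}\Bigr)^{-\frac{\alpha(1+\beta)}{2\alpha+2d}}.
\end{equation}
Here $\alpha$, $\beta$, and $\gamma$ are the smoothness, margin, and relative signal
exponents. The result consists of a lower bound for all sequentially interactive mechanisms
and a high-probability upper bound for their \emph{Locally differentially Private
Classification Tree} (LPCT).

The published proof is long. It splits a ratio estimator into three terms, controls random
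leaves by covering numbers and Bernstein's inequality, and compares the terms in four
parameter regimes. Its lower bound imports a private information inequality, a Hellinger
computation, and Assouad's lemma. This raises three questions.
\begin{center}\itshape
1. Can the lower bound be obtained directly from the definition of privacy?\\[2pt]
2. Can the tree be analyzed without estimating the regression function?\\[2pt]
3. Which hypotheses does the result require?
\end{center}
We answer them as follows.
\begin{itemize}
\item For the first question, we build the hard instances from a single distance function
and bound the second moment of a likelihood ratio one observation at a time. The argument
also covers mechanisms that depend on the public data, as that of LPCT does.

\item For the second question, we note that a tree of depth $p$ selects its $2^p$ leaves from
at most $2^{p+d}$ fixed boxes. A box is labeled correctly whenever two linear statistics are
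positive. One Chernoff bound handles both statistics, both samples, and the noise, and a
union bound finishes the proof. A short counting argument is added only when $\eps$ is
within a logarithmic factor of its largest permitted value.

\item For the third question, we show that the published statements are not correct as they
stand. The published weight of the public data fails even when the two samples have the same
distribution. The lower bound fails for large $\alpha\beta$. For $\alpha\beta=d$, the upper
bound fails by a logarithmic factor at the top of the range of $\eps$. We prove the theorems
with these three points amended and give a counterexample for each.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and identifies what we borrow.
Section~\ref{sec:lpct} recalls the model and the estimator. Section~\ref{sec:theory} states
the results, and Section~\ref{sec:conclusion} concludes. Complete proofs are in
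Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\subsection{Private Learning with Public Data}

The relative signal exponent and the non-private rate under posterior drift are due to
\citet{cai2021}, who weight each sample by its signal strength. \citet{ma2023} grew a tree on
public data for private regression. The problem, the estimator, and the rate studied here
are those of \citet{ma2024}. The closest later work is \citet{auddy2026}, which treats
several servers under approximate differential privacy. It bounds the expected excess risk
of the sign of a weighted sum of privatized kernel statistics. Our weight follows the
signal-to-variance principle behind the weights of \citet{cai2021} and \citet{auddy2026}, and
we claim no novelty for that principle.

\subsection{Locally Private Classification}

\citet{berrett2019} settled the case $\nQ=0$, $\eps\le1$, in expectation and on a fixed grid.
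From them we take the idea of applying a Chernoff bound to a signed cell count. Their lower
bound uses Pinsker's inequality and the private Assouad method of \citet{duchi2018}. We use
only the one-message estimate \eqref{eq:message}, which underlies the inequalities of
\citet{duchi2018} and is proved below in one line. \citet{csaji2024} weakened the density
assumption, and \citet{gyorfi2026} analyzed random Voronoi partitions in metric spaces. These
works bound the expected risk for a single labeled sample, and so do not yield the theorem
considered here.

\subsection{Classification under the Margin Condition}

Averaging over a hypercube is the method of \citet{assouad1983}, applied under the margin
condition by \citet{audibert2007}. The dyadic layers in Lemma~\ref{lem:count} also come from
the latter paper. Exponential deviation bounds for the excess risk without privacy appear in
\citet{pentacaput2011}. Our hard instances use the pyramid-shaped bumps of
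\citet{rigollet2010}. We pack the bumps into a block and continue the distance function
outside it, so that the regression function equals $1/2$ only on a null set.

\section{Locally Differentially Private Classification Tree}\label{sec:lpct}

\subsection{Problem Setting}

Let $\rP$ and $\rQ$ be distributions on $\cX\times\{0,1\}$, where $\cX=[0,1]^d$. They have a
common marginal $\mu$ and regression functions $\eta_\rP$ and $\eta_\rQ$. The private sample
$(X_i^\rP,Y_i^\rP)_{i\le\nP}$ is i.i.d.\ from $\rP$. Independently, the public sample
$D^\rQ=(X_i^\rQ,Y_i^\rQ)_{i\le\nQ}$ is i.i.d.\ from $\rQ$. Put $n=\nP+\nQ\ge2$,
$\Delta=|\eta_\rP-1/2|$, and $f^*=\one\{\eta_\rP>1/2\}$. The excess risk of a classifier $f$ is
\[
\cE(f)=\rP(f(X)\ne Y)-\rP(f^*(X)\ne Y)=2\int\Delta\,\one\{f\ne f^*\}\,d\mu .
\]
We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the volume of $A$. A dyadic box is
a product of intervals $[l2^{-q},(l+1)2^{-q})\subset[0,1]$, closed on the right when the
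right end is $1$. Constants, including those in $\lesssim$, $\gtrsim$, and $\asymp$, depend
only on $d$, the parameters of the assumptions below, and the constants implicit in the
hypotheses.

\begin{definition}[Local Differential Privacy]\label{def:ldp}
Holder $i$ releases a message $Z_i$ in a standard Borel space. It is drawn from a kernel
$\mathrm R_i(\cdot\mid X_i^\rP,Y_i^\rP)$ that may also depend on $D^\rQ$ and
$Z_1,\dots,Z_{i-1}$. The mechanism is \emph{$\eps$-LDP} if, for every value of these
variables,
\[
\mathrm R_i(S\mid x,y)\le e^\eps\,\mathrm R_i(S\mid x',y')
\qquad\text{for all } i,\ S,\ (x,y),\ (x',y').
\]
It is \emph{non-interactive} if no kernel depends on earlier messages. An $\eps$-LDP
classifier is a possibly randomized function of $D^\rQ$ and such messages.
\end{definition}

\subsection{Decision Tree Partition}

The max-edge rule \citep[Algorithm~1]{ma2024} starts from $\cX$ and runs for $p$ rounds. Each
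round halves every cell along one of its longest edges, selected using $D^\rQ$. The selection
criterion plays no role in our analysis.

Write $p=qd+q'$ with $0\le q'<d$, and let $h=2^{-p/d}$. Whatever the data, each leaf is a
dyadic box with $q'$ sides of length $2^{-q-1}$ and $d-q'$ sides of length $2^{-q}$. Let
$\cA_p$ be the deterministic family of all such boxes. It is a union of
$\binom d{q'}\le2^d$ grids, so
\begin{equation}\label{eq:boxes}
\#\cA_p\le2^{p+d},\qquad |A|=h^d,\qquad \operatorname{diam}A\le2\sqrt d\,h
\qquad(A\in\cA_p).
\end{equation}

\subsection{Privacy Mechanism}

Let $\zeta_i^A$ and $\xi_i^A$, for $i\le\nP$ and $A\in\cA_p$, be independent standard Laplace
variables, independent of the data. For each leaf $A$, holder $i$ releases
\begin{equation}\label{eq:mechanism}
\tilde U_i^A=\one_A(X_i^\rP)+\frac4\eps\zeta_i^A,\qquad
\tilde V_i^A=Y_i^\rP\one_A(X_i^\rP)+\frac4\eps\xi_i^A .
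\end{equation}
This is the Laplace mechanism of \citet{dwork2006}.

\begin{proposition}[\citealp{ma2024}]\label{prop:privacy}
The mechanism \eqref{eq:mechanism} is non-interactive and $\eps$-LDP.
\end{proposition}

Given a weight $\lambda>0$, set
\[
U_A=\sum_{i\le\nP}\tilde U_i^A+\lambda\sum_{i\le\nQ}\one_A(X_i^\rQ),\qquad
V_A=\sum_{i\le\nP}\tilde V_i^A+\lambda\sum_{i\le\nQ}Y_i^\rQ\one_A(X_i^\rQ).
\]
The LPCT classifier $\tilde f$ gives each leaf $A$ the label $\one\{V_A/U_A>1/2\}$, with
$0/0=0$. For the analysis, we let the same formulas define a label for \emph{every}
$A\in\cA_p$. The extra variables are never released and do not affect $\tilde f$. They spare
us any conditioning on the tree.

\section{Theoretical Results}\label{sec:theory}

\subsection{Mini-max Convergence Rate}

The assumptions are those of \citet{ma2024}.

\begin{assumption}\label{as:holder}
For some $\alpha\in(0,1]$ and $c_L>0$, we have
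$|\eta_\rP(x)-\eta_\rP(x')|\le c_L\|x-x'\|^\alpha$ on $\cX$. The marginal $\mu$ has a density
with values in $[\underline c,\overline c]$, where $0<\underline c\le1\le\overline c$.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
For some $\beta\ge0$ and $C_\beta>0$, we have $\mu(\Delta<t)\le C_\beta t^\beta$ for all $t>0$.
\end{assumption}

\begin{assumption}[Relative Signal]\label{as:signal}
For some $\gamma,C_\gamma>0$, we have $(\eta_\rP-\frac12)(\eta_\rQ-\frac12)\ge0$ and
$|\eta_\rQ-\frac12|\ge C_\gamma\Delta^\gamma$ on $\cX$.
\end{assumption}

Let $\cF$ be the class of pairs $(\rP,\rQ)$ satisfying these assumptions. The hard instances
of \citet{ma2024} have densities that vanish on part of $\cX$, which suggests a second
reading of Assumption~\ref{as:holder}. To cover it, we define $\cF'\supset\cF$ by relaxing
the density bounds to a cell-wise condition in the style of \citet{kohler2007}:
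\begin{equation}\label{eq:cellwise}
\mu(A)=0\quad\text{or}\quad \underline c\,|A|\le\mu(A)\le\overline c\,|A|
\qquad\text{for every dyadic box }A .
\end{equation}
Throughout, $\theta=(2\alpha+2d)/(2\gamma\alpha+d)$.

\begin{theorem}\label{thm:lower}
Let either (i) $\mathcal G=\cF$ and $\alpha\beta\le1$, or (ii) $\mathcal G=\cF'$,
$\alpha\beta\le d$, and $\overline c\ge2^d$. Let $C_\beta$ exceed a constant depending only on
$d,\beta,\gamma,c_L,C_\gamma$. For $\eps>0$, put $N=\nP(e^\eps-1)^2+\nQ^\theta$. Then every
$\eps$-LDP classifier $\hat f$ satisfies
\[
\sup_{(\rP,\rQ)\in\mathcal G}\E\,\cE(\hat f)\gtrsim(1\vee N)^{-\frac{\alpha(1+\beta)}{2\alpha+2d}} .
\]
\end{theorem}

This is the lower bound of \citet[Section~4.1]{ma2024}, amended by the restriction on
$\alpha\beta$. We have also made two conventions explicit. The truncation at $1$ is needed
because $\cE\le1$. Some lower limit on $C_\beta$ is needed because the class is empty when
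$C_\beta<2^\beta$.

\subsection{Convergence Rate of LPCT}

As in \citet{ma2024}, define
\[
\delta=\Bigl(\frac{\nP\eps^2}{\log n}+\Bigl(\frac{\nQ}{\log n}\Bigr)^{\theta}\Bigr)^{-\frac d{2\alpha+2d}} .
\]
For a tree with $h=2^{-p/d}$, let
\[
\rho=1\wedge\eps^2h^d,\qquad I=\nP\,\rho\,h^{2\alpha+d}+\nQ\,h^{2\gamma\alpha+d}.
\]
Up to constants, $\rho$ is the share of the variance of a private cell count that comes from
the data, and $I$ is the combined squared signal-to-noise ratio in a cell with margin
$h^\alpha$. We use the weight
\begin{equation}\label{eq:weight}
\lambda\asymp h^{(\gamma-1)\alpha}/\rho .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $(\rP,\rQ)\in\cF'$ and
$\nP^{-\frac{\alpha}{2\alpha+2d}}\lesssim\eps\lesssim\nP^{\frac d{4\alpha+2d}}$. Choose
$2^p\asymp\delta^{-1}$ and $\lambda$ as in \eqref{eq:weight}. If $\alpha\beta=d$, assume also
that $I\gtrsim\log n$. Then, with probability at least $1-n^{-2}$,
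\begin{equation}\label{eq:upper}
\cE(\tilde f)\lesssim\delta^{\alpha(1+\beta)/d}
=\Bigl(\frac{\nP\eps^2}{\log n}+\Bigl(\frac{\nQ}{\log n}\Bigr)^{\theta}\Bigr)^{-\frac{\alpha(1+\beta)}{2\alpha+2d}} .
\end{equation}
The condition $I\gtrsim\log n$ holds automatically when
$\eps\lesssim(\nP/\log n)^{\frac d{4\alpha+2d}}$.
\end{theorem}

The rate, the depth, and the range of $\eps$ are those of \citet[Section~4.2]{ma2024}, where
the class is $\cF$ and the probability is $1-3n^{-2}$. The amendments are the weight and the
condition at $\alpha\beta=d$. For bounded $\eps$, Theorems~\ref{thm:lower}
and~\ref{thm:upper} give \eqref{eq:rate} up to a logarithmic factor.

\subsection{Necessity of the Amendments}

The next result is not used in proving the theorems. It shows that none of the three
amendments can be omitted.

\begin{proposition}\label{prop:necessary}\leavevmode
\begin{enumerate}
\item[(a)] With the published weight
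$\lambda\asymp\delta^{((\gamma\alpha-\alpha)\wedge(2\gamma\alpha-d))/d}$,
Theorem~\ref{thm:upper} is false. Take $d=\alpha=\beta=\gamma=\eps=1$, $\nP=\nQ$, uniform
$\mu$, and $\eta_\rP(x)=\eta_\rQ(x)=x$. Then
$\liminf_n\Prob(\cE(\tilde f)>C\delta^2)\ge1/2$ for every constant $C$.

\item[(b)] Let $\alpha\beta=d$ and let $\mathcal G$ be as in Theorem~\ref{thm:lower}. Suppose
that $n\to\infty$ and $I/\log n\to0$, with $\eps$ and $p$ as in Theorem~\ref{thm:upper}. This
happens, for example, when $\nQ=0$ and $\eps=\nP^{d/(4\alpha+2d)}$. Then no classifier
satisfies \eqref{eq:upper} with probability $1-3n^{-2}$ uniformly over $\mathcal G$.

\item[(c)] The mini-max excess risk is $O(e^{-c\nQ})$ for some $c>0$, over $\cF$ if
$\alpha\beta>1$ and over $\cF'$ if $\alpha\beta>d$. Hence the bound of
Theorem~\ref{thm:lower} fails in these cases.
\end{enumerate}
\end{proposition}

Example (a) also locates the gap in the published proof. The technical lemma in its
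Appendix~B.3 asserts that $\eps^2(\nP+\lambda^2\nQ)/\log n\gtrsim\delta^{-(2\alpha+2d)/d}$. In
the example this reads $n/\log n\gtrsim(n/\log n)^{4/3}$. With the published weight
$\lambda\asymp1$, the privacy noise drowns the public votes, whereas \eqref{eq:weight} gives
$\lambda\asymp\delta^{-1}$.

\section{Conclusion and Discussions}\label{sec:conclusion}

The rate \eqref{eq:rate} follows from two moment computations. For bounded $\eps$, each
produces the exponent $\nP\eps^2h^{2\alpha+2d}+\nQ h^{2\gamma\alpha+d}$. When it is small, no
procedure can find the label of a cell with margin $h^\alpha$. When it is of order $\log n$,
LPCT labels correctly every cell whose margin is a large multiple of $h^\alpha$. The two
samples contribute additively, so we never have to ask which one dominates.

We have not examined the pruned estimator or the range-parameter result of \citet{ma2024}.
The gap between $(e^\eps-1)^2$ and $\eps^2$ for large $\eps$ remains as in that paper.
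Finally, Proposition~\ref{prop:necessary}(b) applies to $\cF'$ in every dimension, but to
$\cF$ only for $d=1$. For $\cF$ with $\alpha\beta=d\ge2$, where the Bayes rule is constant, we
have not determined whether LPCT needs the extra condition.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:privacy}}

Fix $D^\rQ$, and hence the leaves. A record lies in exactly one leaf, so changing it moves the
noiseless message by at most $4$ in $\ell_1$ norm. The density of the noise is proportional
to $\exp(-\eps\|z\|_1/4)$. The density of the message therefore changes by a factor of at
most $e^\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: the instances.}
For $h\in\{1,\frac12,\frac14,\dots\}$, cut $\cX$ into cubes of side $h$. The \emph{core} of a
cube is the concentric cube of side $h/2$. In case (i), let $j=1$ and let $\mu$ be uniform on
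$\cX$. In case (ii), let $j=d$ and let $\mu$ be uniform on the union of all cores. The latter
is a product measure whose factors give a dyadic interval $J$ mass $0$, $|J|$, or $2|J|$, so
it satisfies \eqref{eq:cellwise}. In both cases every cube has mass $h^d$.

Let $w$ be the least multiple of $h$ with $w\ge h^{\alpha\beta/j}$. As $\alpha\beta\le j$, we
have $w\le1\wedge2h^{\alpha\beta/j}$. The block $B=[0,w]^j\times[0,1]^{d-j}$ is a union of
cubes $B_1,\dots,B_m$. Let $r(x)\le1$ be the sup-norm distance from $x$ to
$\Gamma=\bigcup_k\partial B_k$. Fix $a>0$ with $2a\le c_L$ and $a\vee C_\gamma a^\gamma\le1/8$.
For $\sigma\in\{\pm1\}^m$, let $\sigma(x)=\sigma_k$ in the interior of $B_k$ and $\sigma(x)=1$
elsewhere. Define $(\rP_\sigma,\rQ_\sigma)$ by
\[
\eta_{\rP_\sigma}(x)=\tfrac12+a\,\sigma(x)\,r(x)^\alpha,\qquad
\eta_{\rQ_\sigma}(x)=\tfrac12+C_\gamma a^\gamma\,\sigma(x)\,r(x)^{\gamma\alpha}.
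\]
Assumption~\ref{as:signal} holds by construction. We always have
$|r(x)^\alpha-r(x')^\alpha|\le\|x-x'\|^\alpha$. If $\sigma(x)\ne\sigma(x')$, the segment from
$x$ to $x'$ meets $\Gamma$, so $r(x),r(x')\le\|x-x'\|$. Thus $\eta_{\rP_\sigma}$ is
$\alpha$-H\"older with constant $2a\le c_L$.

For the margin, we claim that $\mu(r<z)\le18^dz^{\alpha\beta}$ for all $z>0$. We may assume
$z\le1$. If $z\ge h/4$, then $w+z\le9z^{\alpha\beta/j}$, and the claim follows from
$\mu(r<z)\le2^d(w+z)^j$. If $z<h/4$, the mass is zero in case (ii). In case (i) it is at most
\[
2dw\,\frac zh+z\le4d\,h^{\alpha\beta}\Bigl(\frac zh\Bigr)^{\alpha\beta}+z^{\alpha\beta}
=(4d+1)z^{\alpha\beta},
\]
where the two terms account for $B$ and its complement. Since $\Delta=ar^\alpha$,
Assumption~\ref{as:margin} holds for $C_\beta\ge18^da^{-\beta}$. All the pairs
$(\rP_\sigma,\rQ_\sigma)$ thus belong to $\mathcal G$.

\paragraph{Step 2: one second moment.}
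Let $\sigma$ and $\sigma'$ differ only in coordinate $k$. Reveal the public records first and
then the messages in order. The likelihood ratio $L$ of $\sigma$ to $\sigma'$ is a product of
conditional likelihood ratios. Under $\sigma'$, the factor of a public record has second
moment
\begin{equation}\label{eq:public}
1+\int_{B_k}\frac{(\eta_{\rQ_\sigma}-\eta_{\rQ_{\sigma'}})^2}
{\eta_{\rQ_{\sigma'}}(1-\eta_{\rQ_{\sigma'}})}\,d\mu
\le1+\frac{(h^{\gamma\alpha}/4)^2}{15/64}\,h^d\le1+\tfrac13h^{2\gamma\alpha+d}.
\end{equation}
For a message, fix the past and let $M$ and $M'$ be its laws under $\sigma$ and $\sigma'$. The
total variation distance between $\rP_\sigma$ and $\rP_{\sigma'}$ is
$\tau=\int|\eta_{\rP_\sigma}-\eta_{\rP_{\sigma'}}|\,d\mu\le h^{\alpha+d}/4$. By
Definition~\ref{def:ldp}, every event $S$ satisfies
\begin{equation}\label{eq:message}
|M(S)-M'(S)|\le\tau\Bigl(\sup_{x,y}\mathrm R_i(S\mid x,y)-\inf_{x,y}\mathrm R_i(S\mid x,y)\Bigr)
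\le\tau(e^\eps-1)M'(S).
\end{equation}
So $dM/dM'$ lies within $\tau(e^\eps-1)$ of its mean $1$, and its second moment is at most
$1+\tau^2(e^\eps-1)^2$. Successive conditioning gives
\[
\E_{\sigma'}L^2\le\exp\Bigl(\tfrac13\nP(e^\eps-1)^2h^{2\alpha+2d}+\tfrac13\nQ h^{2\gamma\alpha+d}\Bigr).
\]

\paragraph{Step 3: averaging.}
Take the largest $h\in\{1,\frac12,\dots\}$ with $Nh^{2\alpha+2d}\le1$, so that
$h\asymp(1\vee N)^{-1/(2\alpha+2d)}$. Then $\E_{\sigma'}L^2\le e^{2/3}<2$. The probabilities of
any event under $\sigma$ and $\sigma'$ therefore differ by at most
$\frac12\E_{\sigma'}|L-1|\le\frac12(\E_{\sigma'}L^2-1)^{1/2}\le\frac12$.

At a point $x$ in the core of $B_k$, the Bayes labels under $\sigma$ and $\sigma'$ are
opposite. The two probabilities that $\hat f(x)$ is wrong thus sum to at least $1/2$, and
their average over all $\sigma$ is at least $1/4$. The cores in $B$ have total mass at least
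$2^{-d}w^j\ge2^{-d}h^{\alpha\beta}$, and $\Delta\ge a(h/4)^\alpha$ on them. By Fubini's theorem,
\[
\max_\sigma\E_\sigma\,\cE(\hat f)\ge2\cdot a(h/4)^\alpha\cdot\tfrac14\cdot2^{-d}h^{\alpha\beta}
\gtrsim h^{\alpha(1+\beta)},
\]
which is the asserted bound. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For $u>0$, call a box $A\in\cA_p$ \emph{$u$-clear} if $\mu(A)>0$ and $\Delta\ge uh^\alpha$ on
$A$. By continuity, $f^*$ is constant on such a box. Call the box \emph{wrong} if its label
differs from this constant.

Put $c_1=c_L(2\sqrt d)^\alpha$. By \eqref{eq:boxes} and the H\"older condition, a box of
positive mass that is not $u$-clear lies in $\{\Delta<(u+c_1)h^\alpha\}$. By
Assumption~\ref{as:margin}, the leaves that are not $u$-clear contribute at most
\begin{equation}\label{eq:unclear}
2C_\beta\bigl((u+c_1)h^\alpha\bigr)^{1+\beta}
\end{equation}
to $\cE(\tilde f)$. Two lemmas control the clear leaves. Both hold for all
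$(\rP,\rQ)\in\cF'$, all sample sizes, all $p\ge0$, and all $\eps>0$, with $\lambda$ as in
\eqref{eq:weight}. We write $g=\gamma\wedge1$.

\begin{lemma}[Probability of Wrong Boxes]\label{lem:chernoff}
There are constants $u_0\ge1$ and $c>0$ such that, for $u\ge u_0$, any $k$ given disjoint
$u$-clear boxes are all wrong with probability at most $(2e^{-cu^gI})^k$.
\end{lemma}

The case $k>1$ and the next lemma are needed only when $\eps$ is within a logarithmic factor
of its upper limit.

\begin{lemma}[Cost of Wrong Leaves]\label{lem:count}
Suppose $I\gtrsim1$ and let $\kappa=g|\alpha\beta-d|/(2\beta+4)$. For every $K>0$ there is a
constant $C_K$ such that $\cE(\tilde f)\le C_Kh^{\alpha(1+\beta)}$ with probability at least
$1-\exp(-Kh^{-\kappa})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The choice $h^d\asymp\delta$ says that
$\nP\eps^2h^{2\alpha+2d}/\log n+(\nQ h^{2\gamma\alpha+d}/\log n)^\theta\asymp1$. Hence
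\begin{equation}\label{eq:balance}
\nP\eps^2h^{2\alpha+2d}+\nQ h^{2\gamma\alpha+d}\gtrsim\log n .
\end{equation}
If $\eps^2h^d\lesssim1$, this means $I\gtrsim\log n$. The last sentence of the theorem
follows, since $\eps\lesssim(\nP/\log n)^{d/(4\alpha+2d)}$ implies
$\delta\le(\nP\eps^2/\log n)^{-d/(2\alpha+2d)}\lesssim\eps^{-2}$.

Suppose $I\gtrsim\log n$. As $\eps^2\lesssim\nP$, we have $2^p\asymp\delta^{-1}\lesssim n$. By
\eqref{eq:boxes} and Lemma~\ref{lem:chernoff} with $k=1$,
\[
\Prob(\text{some $u$-clear box is wrong})\le2^{p+d+1}e^{-cu^gI}\le n^{-2}
\]
for a large enough constant $u$. Outside this event, \eqref{eq:unclear} bounds the whole
excess risk, which proves \eqref{eq:upper}.

There remains the case $\eps^2h^d>1$ with $\alpha\beta\ne d$. Here $\rho=1$ and $\kappa>0$. The
upper limit on $\eps$ gives
$\nP\eps^2h^{2\alpha+2d}\lesssim(\nP h^{2\alpha+d})^{(2\alpha+2d)/(2\alpha+d)}$, so
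\eqref{eq:balance} implies $I\gtrsim1$. The lower limit gives
$\nP\eps^2\gtrsim\nP^{d/(\alpha+d)}$. As $\nP\vee\nQ\ge n/2$, it follows that
$h\lesssim n^{-c'}$ for some $c'>0$. Thus $Kh^{-\kappa}\ge2\log n$ for a constant $K$, and
Lemma~\ref{lem:count} gives \eqref{eq:upper}.
\end{proof}

\subsection{Proofs of Lemmas in Section~\ref{app:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
Let $\omega_A$ be the sign of $\eta_\rP-1/2$ on a clear box $A$. If both $U_A$ and
$\omega_A(2V_A-U_A)$ are positive, then $A$ is not wrong. Choose one of these two statistics
for each of the $k$ boxes, and let $T$ be their sum. If all the boxes are wrong, then $T\le0$
for one of the $2^k$ choices. It suffices to show $\Prob(T\le0)\le e^{-cku^gI}$ for each
choice.

Let $S$ be the union of the boxes, so that $\mu(S)\ge\underline c\,kh^d$. We can write
\[
T=\sum_{i\le\nP}W(X_i^\rP,Y_i^\rP)+\lambda\sum_{i\le\nQ}W(X_i^\rQ,Y_i^\rQ)+\Xi .
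\]
Here $W(x,y)$ equals $1$ or $\omega_A(2y-1)$ for $x\in A$, according to the choice, and
vanishes for $x\notin S$. The term $\Xi$ is a sum of at most $2k\nP$ independent centered
Laplace variables of scale at most $8/\eps$. For every choice, $W^2=\one_S$ and
\[
\E_\rP W\ge2uh^\alpha\mu(S),\qquad \E_\rQ W\ge2C_\gamma u^\gamma h^{\gamma\alpha}\mu(S).
\]

Put $s=c_0\rho h^\alpha$ and $t=\lambda s$. By \eqref{eq:weight}, $t\asymp c_0h^{\gamma\alpha}$,
so we can fix the constant $c_0\in(0,1/16]$ such that $t\le h^{\gamma\alpha}$. From
$e^{-z}\le1-z+z^2$ for $|z|\le1$, and $1+z\le e^z$, we get
\[
\E_\rP e^{-sW}\le e^{-(2u-1)sh^\alpha\mu(S)},\qquad
\E_\rQ e^{-tW}\le e^{-(2C_\gamma u^\gamma-1)th^{\gamma\alpha}\mu(S)} .
\]
A Laplace variable of scale $b$ has moment generating function
$(1-b^2s^2)^{-1}\le e^{2b^2s^2}$ when $b^2s^2\le1/2$. The definition of $\rho$ gives
$s\le1/16$ and $s/\eps^2\le h^{\alpha+d}/16$. Hence $(8s/\eps)^2\le1/4$ and
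\[
\E e^{-s\Xi}\le e^{256k\nP s^2/\eps^2}\le e^{16k\nP sh^{\alpha+d}} .
\]
Let $u_0=(1+16/\underline c)\vee C_\gamma^{-1/\gamma}$. For $u\ge u_0$ we have
$(2u-1)\underline c-16\ge\underline c\,u$ and $2C_\gamma u^\gamma-1\ge C_\gamma u^\gamma$. By
independence,
\[
\Prob(T\le0)\le\E e^{-sT}
\le\exp\Bigl(-\underline c\,k\bigl(u\,\nP sh^{\alpha+d}+C_\gamma u^\gamma\nQ th^{\gamma\alpha+d}\bigr)\Bigr)
\le e^{-cku^gI}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $H=h^{\alpha\beta-d}$ and let $u_1\ge u_0\vee c_1$ be a large constant. For
$u\in\{u_1,2u_1,4u_1,\dots\}$, let layer $u$ consist of the boxes that are $u$-clear but not
$2u$-clear. These boxes lie in $\{\Delta<3uh^\alpha\}$, have mass at least $\underline c\,h^d$,
and cover each point at most $2^d$ times. By Assumption~\ref{as:margin}, their number is
$m_u\le Cu^\beta H$.

Let $k=\lceil H/u^2\rceil$. Leaves are disjoint, so by Lemma~\ref{lem:chernoff} the layer
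contains $k$ wrong leaves with probability at most
\[
\binom{m_u}k\bigl(2e^{-cu^gI}\bigr)^k\le\bigl(2eCu^{\beta+2}e^{-cu^gI}\bigr)^k\le e^{-c'u^gk}.
\]
The last step uses $I\gtrsim1$ and holds once $u_1$ is large. We have $u^2k\ge H$, and a
nonempty layer has $Cu^\beta\ge1/H$. For such a layer,
$(uk)^{\beta+2}\gtrsim h^{-|\alpha\beta-d|}$, and therefore
$u^gk\ge u^{g/2}(uk)^{g/2}\gtrsim u^{g/2}h^{-\kappa}$. Since $h^{-\kappa}\ge1$, the
probabilities sum over the nonempty layers to at most $\exp(-Kh^{-\kappa})$ if $u_1$ is large
enough.

Outside these events, layer $u$ has at most $H/u^2$ wrong leaves, each costing at most
$6uh^\alpha\cdot\overline c\,h^d$. Their total cost is at most
$6\overline c\,h^{\alpha(1+\beta)}\sum_u1/u\le12\overline c\,h^{\alpha(1+\beta)}$. Adding
\eqref{eq:unclear} with $u=u_1$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessary}}

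\paragraph{(a)}
Here $\lambda\asymp1$ and $h\asymp\delta\asymp(\log n/n)^{1/3}$. Fix an integer $K\ge1$. For
large $n$, the interval $A=[\frac12+Kh,\frac12+(K+1)h)$ is a leaf, with Bayes label $1$. The
noiseless part of $2V_A-U_A$ has mean $O(nh^2)=o(\sqrt n)$ and variance $O(nh)=o(n)$. Its noise
part, divided by $\sqrt n$, converges in law to a nondegenerate centered normal variable.
Hence $\Prob(2V_A-U_A<0)\to1/2$. The variable $U_A$ has mean of order $nh\gg\sqrt n$ and
variance $O(n)$, so $\Prob(U_A>0)\to1$. Thus $A$ is wrong with probability tending to $1/2$,
and then $\cE(\tilde f)\ge2Kh^2$. Since $K$ is arbitrary, the claim follows.

\paragraph{(b)}
By \eqref{eq:balance}, $\rho=1$ for large $n$. Also $h\to0$, as in Section~\ref{app:upper}. Fix
$K\ge1$ and use the instances of Section~\ref{app:lower} with a dyadic side
$h'\in[Kh,2Kh]$. As $\alpha\beta=j=d$, the block is a single cube and there are two
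instances, $+$ and $-$. Their Bayes rules are opposite on its core, so every classifier $f$
has
\[
\cE_+(f)+\cE_-(f)\ge2z,\qquad z=a(h'/4)^\alpha(h'/2)^d\gtrsim K^{\alpha+d}\delta^{\alpha(1+\beta)/d}.
\]
Give the classifier all the raw records. The computation \eqref{eq:public}, applied to both
samples, yields $\E_-L^2\le e^{O(I)}\le n$ for large $n$. Suppose the excess risk is below $z$
with probability at least $1-3n^{-2}$ under each instance. Then $G=\{\cE_+(\hat f)<z\}$ has
$\Prob_+(G)\ge1-3n^{-2}$ and $\Prob_-(G)\le3n^{-2}$. For large $n$ this contradicts
$\Prob_+(G)^2\le\Prob_-(G)\,\E_-L^2\le3/n$. Since $K$ is arbitrary, the claim follows. In the
stated example, $I\asymp(\log n)^{(2\alpha+d)/(2\alpha+2d)}=o(\log n)$.

\paragraph{(c)}
These degeneracies are known without privacy; see \citet[Section~3]{audibert2007} and
\citet[Proposition~2.1]{rigollet2010}.

Let $(\rP,\rQ)\in\cF$ and $\alpha\beta>1$. If $\eta_\rP-1/2$ took both signs, it would have
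opposite signs on the two ends of a thin cylinder in $\cX$. Each segment parallel to the axis
would contain a zero, and hence a piece of length of order $t^{1/\alpha}$ on which
$\Delta<t$. So $\mu(\Delta<t)/t^{1/\alpha}$ would stay bounded away from zero as $t\to0$,
contradicting Assumption~\ref{as:margin}. Hence $f^*$ is almost everywhere constant. With
$t_0=(2C_\beta)^{-1/\beta}$ we have $\mu(\Delta\ge t_0)\ge1/2$, so $\E_\rQ(2Y-1)$ has the correct
sign and absolute value at least $C_\gamma t_0^\gamma$. By Hoeffding's inequality, the majority
of the public labels is wrong with probability at most $e^{-c\nQ}$.

Now let $(\rP,\rQ)\in\cF'$ and $\alpha\beta>d$. A box of positive mass that is not $u_0$-clear
forces $\underline c\,h^d\le C_\beta(u_0+c_1)^\beta h^{\alpha\beta}$. This is impossible at a
large constant depth $p$. Run LPCT at that depth on the public data alone.
Lemma~\ref{lem:chernoff} and a union bound give $\E\,\cE(\tilde f)\lesssim e^{-c\nQ}$. \qed

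\end{document}
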